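# Minimal Continuous Messages for Stable Distributed Estimation of Time-Varying Interconnected Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed estimator of Hu et al. for time-varying large-scale interconnected systems (LISs), a subsystem of order $n$ transmits its estimate and the solution of a distributed modified Riccati equation (DMRE). This takes $n(n+3)/2$ real numbers per link and step. We prove that none of them can be saved in the worst case. We consider deterministic estimators in which each subsystem learns only its own parameters, as they occur, and sends one message per link and step, whose real components are continuous in the newest parameters. Nonlinear processing and unlimited memory are allowed. For every $n\ge2$ we give a fixed network of $48n+54$ subsystems of order at most $n$. On it, every such estimator with fewer than $n(n+3)/2$ numbers per message diverges exponentially on some noise-free LIS with a bounded DMRE. We also determine the worst-case order of the number of bits that must accompany $D$ real numbers when the DMRE, with a factor-two margin, is bounded by a large $\kappa$. No finite number suffices for $D<n$. The answer is $\Theta(\log\kappa)$ for $n\le D<n(n+1)/2$, and $\Theta(\log\log\kappa)$ for $n(n+1)/2\le D<n(n+3)/2$.

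**Index Terms.** Distributed estimation, large-scale interconnected systems, communication lower bounds, stability.

## I. Introduction

In a large-scale interconnected system (LIS), such as a multi-area power grid, no single unit holds the whole model. Each subsystem estimates its state from its own parameters, its own measurements and the messages of its neighbors. When the parameters vary, these messages must convey something about the model as well as about the state. This paper asks how long they must be.

Hu, Chen, Wang, Ho, Zhang and Yu [1] gave a fully distributed estimator for time-varying LISs of arbitrary topology. Its gains come from a distributed modified Riccati equation (DMRE), and its stability is deduced from boundedness of that equation. As in the earlier filter of Farina and Carli [2], neighbors exchange an estimate and a covariance-type matrix. For a subsystem of order $n$, the message of [1] has $n+n(n+1)/2$ components. In the time-invariant case, off-line gains remove the matrix from the message [1], [3]. Otherwise one may compress it, for example by a diagonal bound [4], by conservative quantization [5] or by event-triggered transmission [6].

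Lower bounds are known in neighboring settings. Abelson [7] and Luo and Tsitsiklis [8] count the real-valued messages needed to evaluate a given function or fusion rule. Data-rate theorems [9], [10] count the bits needed to track or stabilize a plant. The cost of designing controllers from partial model information is studied in [11].

These results do not decide whether the message of [1] can be shortened, for three reasons. i) The schemes in [4]–[6] are constructions and do not exclude better ones. ii) The bounds in [7], [8] concern exact evaluation, whereas a merely stable estimator may be inaccurate and may repair its mistakes later. iii) The plants in [9]–[11] have constant parameters, so no new model information arises during operation. We know of no earlier lower bound on the covariance information that stability alone requires.

We study deterministic, possibly nonlinear estimators with unlimited memory, local model knowledge and one exchange per step. A message has $D$ real components, continuous in the sender's newest parameters, and $b$ unrestricted bits. For time-varying LISs with subsystems of order at most $n\ge2$, we obtain the following worst-case results.

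- For $b=0$, stability on all LISs with a bounded DMRE is achievable if and only if $D\ge n(n+3)/2$ (Theorem 1). The message length of [1] is therefore exactly minimal.
- The lower bound persists, on larger networks, when each subsystem changes its parameters arbitrarily rarely. On networks with periodically switching links, it also survives any finite preview of a subsystem's own parameters (Corollary 1).
- Suppose the DMRE, with a factor-two margin, is bounded by a large $\kappa$. For every $D$ we determine the order of the least $b$ (Theorem 2). We also find the leading constant for $D=n$ and for $D\ge n(n+1)/2$. In particular, $(\frac12\lfloor n^2/4\rfloor+o(1))\log_2\kappa$ bits are necessary and sufficient for $D=n$.

For time-invariant LISs we record an elementary contrast.

- On a fixed connected network with two-way links, one real number per message suffices for every detectable LIS (Theorem 3).

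The use of the Borsuk–Ulam theorem against continuous encoders goes back at least to the nonlinear widths of [12]. For bits we use Gromov's waist theorem [13], transferred to the cube as in [14]. The main new step is Proposition 2, which turns coincidences of messages into exponential divergence on a fixed finite network.

*Notations.* $\|\cdot\|$ is the 2-norm, and $|X|_{\max}$ is the largest modulus of an entry of $X$. Commas and semicolons in brackets denote horizontal and vertical concatenation. Inequalities between symmetric matrices are in the semidefinite order. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. Throughout,
$$N\triangleq n(n+3)/2 .$$

## II. Antipodes and Waists

We need two published theorems and one consequence.

**Lemma 1** (Borsuk–Ulam, see [15]). *Let $S$ be the unit sphere of a norm on $\mathbb R^m$, and let $D<m$. Every continuous $f:S\to\mathbb R^D$ satisfies $f(y)=f(-y)$ for some $y$.*

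Let $\gamma_m$ be the standard Gaussian measure and $B^m$ the closed Euclidean unit ball in $\mathbb R^m$.

**Lemma 2** (Gromov [13], see [14, Theorem 1.1]). *Let $1\le D\le m$. Every continuous $f:\mathbb R^m\to\mathbb R^D$ has a fiber $F=f^{-1}(u)$ such that $\gamma_m(F+rB^m)\ge\gamma_D(rB^D)$ for all $r>0$.*

**Lemma 3.** *For each $m$ there is a constant $a_m$ with the following property. Let $1\le D\le m$, $0<\epsilon\le1$ and*
$$b<(m-D)\log_2(1/\epsilon)-a_m .$$
*For every continuous $f:[0,1]^m\to\mathbb R^D$ and every $g:[0,1]^m\to\{0,1\}^b$, there are $y,y'$ with $f(y)=f(y')$, $g(y)=g(y')$ and $|y-y'|_{\max}>\epsilon$.*

*Proof.* If no such pair exists, each fiber of $f$ is covered by $2^b$ cubes of side $\epsilon$. Let $\Psi:\mathbb R^m\to(0,1)^m$ apply the Gaussian distribution function to each coordinate. It is 1-Lipschitz and carries $\gamma_m$ to Lebesgue measure.

Let $F$ be the fiber of $f\circ\Psi$ given by Lemma 2. Then $\Psi(F+\epsilon B^m)$ is covered by $2^b$ cubes of side $3\epsilon$. Hence
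$$2^b(3\epsilon)^m\ge\gamma_D(\epsilon B^D)\ge\epsilon^D\gamma_D(B^D).$$
This contradicts the hypothesis for $a_m=m\log_23-\min_{1\le D\le m}\log_2\gamma_D(B^D)$. ∎

## III. Problem Formulation

A *network* $\mathcal N$ specifies the number $s$ of subsystems, their state and output dimensions, and the in-neighbor sets $\mathbb I_i(k)\subseteq\{1,\dots,s\}\setminus\{i\}$. It has *order $n$* if every state dimension is at most $n$. The network is known to all subsystems. An LIS on $\mathcal N$ is
$$
\begin{aligned}
x_i(k+1)&=\sum_{j\in\mathbb I_i(k)\cup\{i\}}A_{ij}(k)x_j(k)+w_i(k),\\
z_i(k)&=C_i(k)x_i(k)+v_i(k),
\end{aligned}\tag{1}
$$
where $A(k)=[A_{ij}(k)]$ and the noises are uniformly bounded, and $\|C_i(k)\|\le1$. We write $A_{r,i}(k)$ for the $i$th block row of $A(k)$. Unlike [1], we let a link remain available for communication when its block $A_{ij}(k)$ vanishes.

With unit weights, the estimator of [1] is
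$$
\begin{aligned}
\bar x_i(k+1)&=\sum_{j\in\mathbb I_i(k)\cup\{i\}}A_{ij}(k)\hat x_j(k),\\
\hat x_i(k)&=\bar x_i(k)+K_i(k)\big(z_i(k)-C_i(k)\bar x_i(k)\big).
\end{aligned}\tag{2}
$$
Its gain $K_i(k)=P_i(k)C_i^\top(k)$ comes from the DMRE
$$
\begin{aligned}
\bar P_i(k+1)&=\vartheta_i^2(k)\sum_{j\in\mathbb I_i(k)\cup\{i\}}A_{ij}(k)P_j(k)A_{ij}^\top(k)+I,\\
P_i(k)&=\big(\bar P_i^{-1}(k)+C_i^\top(k)C_i(k)\big)^{-1}.
\end{aligned}\tag{3}
$$
We start from $\hat x_i(0)=0$ and $P_i(0)=I$. The *in-neighbor rule* of [1] sets the decoupling variable to $\vartheta_i^2(k)=|\mathbb I_i(k)|+1$. Its out-neighbor rule counts outgoing links instead. By optimality of the Kalman gain [16], every matrix $K$ satisfies
$$P_i\le(I-KC_i)\bar P_i(I-KC_i)^\top+KK^\top,\tag{4}$$
with equality for $K=K_i$.

**Condition 1.** The DMRE (3) with $\vartheta_i^2(k)=2(|\mathbb I_i(k)|+1)$ satisfies $P_i(k)\le\kappa I$ for all $i$ and $k$.

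Let $\mathcal S(\mathcal N,\kappa)$ be the class of LISs on $\mathcal N$ that satisfy Condition 1. The factor two leaves room for rounding. Since (3) is monotone in $\vartheta_i^2$, this factor shrinks the class and so strengthens the lower bounds.

**Definition 1.** The *view* of subsystem $j$ at time $k$ consists of $A_{r,j}(t-1)$, $C_j(t)$ and $z_j(t)$ for $1\le t\le k$, and of all messages sent to $j$ at times $t\le k-1$.

A *$(D,b)$-estimator* on $\mathcal N$ is a family of deterministic maps. From the view of $j$ at time $k$, they produce an estimate $\hat x_j(k)$ and, for each $i$ with $j\in\mathbb I_i(k)$, a message to $i$ in $\mathbb R^D\times\{0,1\}^b$. The real part of the message must be continuous in $A_{r,j}(k-1)$ when the rest of the view is fixed.

**Definition 2.** Let $\hat e(k)=x(k)-\hat x(k)$. An estimator is *stable* on an LIS if $\hat e$ is bounded for every initial state and all bounded noises. Let $b^*(n,D,\kappa)$ be the least $b$ such that every network $\mathcal N$ of order $n$ has a $(D,b)$-estimator that is stable on all of $\mathcal S(\mathcal N,\kappa)$. If there is no such $b$, set $b^*=\infty$.

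**Remark 1.** Some regularity is needed in Definition 1, since a discontinuous map can pack any finite list of real numbers into one. Nothing is assumed about the bits, the estimates, or the dependence on measurements and received messages. In particular, the estimator need not have the form (2).

## IV. Communication Analysis for the Time-Varying Case

### A. Sufficient messages: A rounding method

All upper bounds in this section rest on the following proposition.

**Proposition 1.** *Run (2) and (3) with the in-neighbor rule, replacing $P_j(k)$ in the sum in (3) by a matrix $\tilde P_j(k)\ge P_j(k)$.*

1. *If the $\tilde P_j(k)$ are uniformly bounded, then $\|\hat e(k)\|\le a\rho^k+a'$ for constants $a,a'$ and $\rho<1$. Without noise, $a'=0$.*
2. *They are uniformly bounded if Condition 1 holds and $\tilde P_j(k)\le2P_j(k)$ whenever $\frac12I\le P_j(k)\le\kappa I$.*

*Proof.* For 1), choose $p>1$ with $\bar P_i(k)\le pI$ for all $i,k$. Put
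$$V(k)=\max_j\|P_j^{-1/2}(k)\hat e_j(k)\|,$$
so that $\hat e_j(k)\hat e_j^\top(k)\le V^2(k)\tilde P_j(k)$. For $f_i=\sum_jA_{ij}(k)\hat e_j(k)$, the Cauchy–Schwarz inequality gives
$$f_if_i^\top\le V^2(k)\big(\bar P_i(k+1)-I\big)\le(1-1/p)V^2(k)\bar P_i(k+1).$$

Omitting the time index $k+1$, let $J_i=I-K_iC_i$. Then $\hat e_i=J_if_i+J_iw_i(k)-K_iv_i$. Equality in (4) and $\bar P_i\ge I$ give $J_iJ_i^\top\le J_i\bar P_iJ_i^\top\le P_i$ and $K_iK_i^\top\le P_i$. Therefore
$$V(k+1)\le\sqrt{1-1/p}\,V(k)+\|w(k)\|+\|v(k+1)\|.$$
Since $\|\hat e_i(k)\|\le\sqrt p\,V(k)$, assertion 1) follows.

For 2), let $P_i^\circ(k)$ be the solution in Condition 1. We always have $P_i(k)\ge\frac12I$, because $\bar P_i\ge I$ and $\|C_i\|\le1$. If $P_j(k)\le P_j^\circ(k)$ for all $j$, then $\tilde P_j(k)\le2P_j^\circ(k)$. Monotonicity of (3) then gives $P_i(k+1)\le P_i^\circ(k+1)$. By induction, $\tilde P_j(k)\le2\kappa I$. ∎

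**Remark 2.** Bounds of this Cauchy–Schwarz type also underlie [1], [2]. For unit weights, the case $\tilde P_j=P_j$ strengthens the marginal stability in [1, Theorem 2] to exponential stability.

### B. Divergence of the estimate error: A ring construction

Fix $n\ge2$ and an even $T\ge6$. The network $\mathcal R_T$ has $T$ layers, indexed modulo $T$.

- Every layer contains one *reference*, of order 1, with $C_i=1$.
- Every even layer contains $4(n+1)$ *receivers*, of order 2, with $C_i=[0,1]$.
- Every odd layer contains $12(n+1)$ *senders*, of order $n$, with $C_i=0$.

*Forward links* join each layer to the next. The reference is linked to every subsystem of the next layer, and every receiver to every sender of the next layer. Each sender is linked to exactly one receiver of the next layer, so that each receiver has three senders. All forward links and their reverses are open at all times. Thus $\mathcal R_T$ has order $n$ and $s=T(8n+9)$ subsystems.

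The block row of a sender will be described by a matrix $X=[M,c]$, with $M\in\mathbb R^{n\times n}$ invertible and $c\in\mathbb R^n$. For two such matrices, put
$$\Delta(X,X')=\max\big\{|M^{-1}(X'-X)|_{\max},\ |M'^{-1}(X-X')|_{\max}\big\}.$$

**Definition 3.** A set $\mathbb X$ of such matrices is *$(D,b,\Lambda)$-incompressible* if, for every continuous $f:\mathbb X\to\mathbb R^D$ and every $g:\mathbb X\to\{0,1\}^b$, there are $X,X'\in\mathbb X$ with
$$f(X)=f(X'),\qquad g(X)=g(X'),\qquad \Delta(X,X')\ge\Lambda.$$

The construction works as follows. A receiver measures the sum of two incoming signals and stores their difference. One of the two signals is accurately predictable, so the DMRE stays small. Short messages fail to say which one it is, so the sign of the difference remains unknown. These unknown signs are used to create the next ones before any late message can arrive.

**Proposition 2.** *Let $\theta\ge1$ and $\Lambda=11\theta$. Let $\mathbb X$ be bounded and $(D,b,\Lambda)$-incompressible, with $I\le MM^\top\le\mu^2I$ on $\mathbb X$. For every $(D,b)$-estimator on $\mathcal R_T$, there are a noise-free LIS with the above $C_i$ and an initial state such that:*

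1. *for every $t\ge0$, some receiver $i$ of layer $2t$ has $\|\hat e_i(2t)\|\ge2^t$;*
2. *for all decoupling variables with $\vartheta_i^2(k)\le\theta$, the DMRE satisfies $P_i(k)\le6\theta\mu^2I$;*
3. *$A(k)$ is supported on the forward links from layer $k$ to layer $k+1$.*

*Proof.* Put $Z=1+\sup_{\mathbb X}\|c\|$. A *run up to time $k$* is an initial state together with $A(0),\dots,A(k-1)$. It determines all states and views up to time $k$. All our runs obey 3) and start in layer 0, so only layer $k$ has a nonzero state at time $k$.

Let $\zeta(k)$ be the state of the reference of layer $k$ at time $k$. We take $\zeta(0)=Z$ and use the coefficients $1,2,1,2,\dots$ between successive references. Then $\zeta(2t)=\zeta(2t+1)=2^tZ$.

*Step 1. State the induction hypothesis.* For $k=2t$ we construct distinct receivers $i_0,\dots,i_n$ of layer $k$, and runs $\mathcal E_\sigma$ up to time $k$ indexed by $\sigma=(\sigma_0,\dots,\sigma_n)\in\{\pm1\}^{n+1}$, such that:

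- (a) in $\mathcal E_\sigma$, the first coordinate $h_l$ of $x_{i_l}(k)$ equals $2^t\sigma_l$;
- (b) each subsystem outside layers $k-2$ and $k-1$ has the same view at time $k$ in all the runs.

For $t=0$, choose any $n+1$ receivers of layer 0. Define their first coordinates by (a), and set all remaining coordinates except $\zeta(0)$ to zero. Views at time 0 are empty, so (b) holds. Now assume (a) and (b) for $k=2t$.

*Step 2. Find two rows that each sender confuses.* A sender $j$ of layer $k+1$ *uses* $X=[M,c]\in\mathbb X$ if its row in $A(k)$ is given by
$$x_j(k+1)=M[h_1;\dots;h_n]+Z^{-1}c\,\zeta(k).\tag{5}$$
In an extension of $\mathcal E_\sigma$, this state equals $2^tX[\xi;1]$, where $\xi=[\sigma_1;\dots;\sigma_n]$.

The view of $j$ at time $k+1$ consists of its previous view, the row (5), the zero measurement with $C_j=0$, and messages sent at time $k$ from layers $k$ and $k+2$. Since $T\ge6$, none of the layers $k,k+1,k+2$ is layer $k-2$ or $k-1$. By (b), this view depends only on $X$. It depends neither on $\sigma$ nor on the matrices used by other senders.

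The message from $j$ to its receiver at time $k+1$ is thus a function of $X$ with continuous real part. By incompressibility, two matrices $X_j=[M_j,c_j]$ and $X_j'$ give the same message and satisfy $\Delta(X_j,X_j')\ge\Lambda$. Exchanging them if necessary, we find a row $\ell_j^\top$ of $M_j^{-1}$ such that the affine function
$$\delta_j(\xi)=\ell_j^\top(X_j'-X_j)[\xi;1]$$
has a coefficient, possibly the constant term, of modulus at least $\Lambda$. Here $\ell_j^\top M_j$ is a coordinate vector, and
$$\|M_j^\top\ell_j\|=1,\qquad\|\ell_j\|\le1.\tag{6}$$

*Step 3. Select one run.* Call $j$ *marked at $\xi$* if $|\delta_j(\xi)|\ge\Lambda$. Each sender is marked at half or more of the points of $\{\pm1\}^n$. Indeed, if the large coefficient multiplies $\xi_l$, pair the points that differ only in $\xi_l$. If it is the constant term, pair $\xi$ with $-\xi$. In both cases every pair contains a marked point.

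Choose $\xi$ uniformly. For a receiver of layer $k+2$, let $Y\le3$ be the number of its marked senders. Then
$$3/2\le\mathrm E[Y]\le1+2\Pr(Y\ge2),$$
so $\Pr(Y\ge2)\ge1/4$. Hence, for some $\xi$, at least $n+1$ of the $4(n+1)$ receivers have two or more marked senders. Fix this $\xi$ and such receivers $i_0',\dots,i_n'$.

By (b), $\hat x_{i_0}(k)$ does not depend on $\sigma$. By (a), some value of $\sigma_0$ gives $\|\hat e_{i_0}(k)\|\ge2^t$. Fix that value and select the run $\mathcal E^t\triangleq\mathcal E_{(\sigma_0,\xi)}$.

*Step 4. Extend the selected run.* For each marked sender $j$, put
$$\alpha_j=\frac{2}{\delta_j(\xi)},\qquad\beta_j=\frac{\alpha_j}{Z}\ell_j^\top X_j[\xi;1],$$
$$u_j=\alpha_j\ell_j^\top x_j(k+1)-\beta_j\zeta(k+1).$$
Then $u_j=0$ if $j$ uses $X_j$, and $u_j=2^{t+1}$ if it uses $X_j'$. Since $|\ell_j^\top X_j[\xi;1]|\le1+\|c_j\|\le Z$, we have
$$|\beta_j|\le|\alpha_j|\le2/\Lambda.\tag{7}$$

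For $i=i_l'$, choose two of its marked senders $j_1,j_2$, and define its row in $A(k+1)$ by
$$x_i(k+2)=[\,u_{j_1}-u_{j_2};\ u_{j_1}+u_{j_2}\,].\tag{8}$$
The other receivers get zero rows. For $\sigma'\in\{\pm1\}^{n+1}$, extend $\mathcal E^t$ as follows.

- If $\sigma_l'=1$, the chosen senders of $i_l'$ use $X_{j_1}'$ and $X_{j_2}$.
- If $\sigma_l'=-1$, they use $X_{j_1}$ and $X_{j_2}'$.
- Every remaining sender $j$ of layer $k+1$ uses $X_j$.

Then $x_{i_l'}(k+2)=2^{t+1}[\sigma_l';1]$, which is (a) at time $k+2$.

To verify (b), note that these extensions differ only in the sender rows of $A(k)$. Their measurements agree, because $C_j=0$ for senders and the second coordinate in (8) does not depend on $\sigma'$. At time $k+1$, only the senders of layer $k+1$ have different views. Their forward messages agree by Step 2, and their other messages go to layer $k$. So at time $k+2$ the views agree outside layers $k$ and $k+1$.

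This closes the induction. Each $\mathcal E^{t+1}$ extends $\mathcal E^t$, so the selected runs define one initial state and one sequence $A(k)$. This sequence is bounded by (5)–(8), and assertions 1) and 3) hold.

*Step 5. Bound the DMRE.* A reference always has $P_i\le1$, and a subsystem with a zero row has $P_i\le I$. We show by induction that every receiver has $[P_i]_{11}\le4$. This holds at time 0.

If it holds at time $k$, a sender using $[M,c]$ has
$$P_j(k+1)\le\theta\big(4MM^\top+Z^{-2}cc^\top\big)+I\le6\theta MM^\top.\tag{9}$$
Consider a receiver with row (8). One of its two chosen senders, say $j$, uses the unprimed matrix $X_j$. By (6) and (9),
$$\ell_j^\top P_j(k+1)\ell_j\le6\theta.$$
Let $\nu=[1,1]$ if $j=j_1$, and $\nu=[1,-1]$ if $j=j_2$. Applying $\nu$ to (8) leaves $\pm2u_j$. Thus (3) and (7) give
$$\nu\bar P_i(k+2)\nu^\top\le4\theta\big(6\theta\alpha_j^2+\beta_j^2\big)+2\le\frac{112\,\theta^2}{\Lambda^2}+2<3.$$
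Apply (4) with $K=[-\nu_2;1]$, for which $I-KC_i=[\nu;0]$. We get $[P_i(k+2)]_{11}\le4$ and $[P_i(k+2)]_{22}\le1$. This completes the induction and shows that $P_i\le5I$ for receivers. Together with (9), it proves 2). ∎

**Remark 3.** The proof restricts only the messages from a sender to its own receiver. All other links may carry entire views.

### C. Real-valued messages: An antipodal method

**Theorem 1.** *Let $n\ge2$.*

1. *On every network of order $n$, (2) and (3) with the in-neighbor rule form an $(N,0)$-estimator. It is exponentially stable on every LIS for which its DMRE is bounded.*
2. *Let $T\ge6$ be even, $\theta=2T(8n+9)$ and $\kappa_T=6\theta(11n\theta+1)^2$. If $D<N$, then for every $(D,0)$-estimator on $\mathcal R_T$ there are a noise-free LIS in $\mathcal S(\mathcal R_T,\kappa_T)$ and an initial state with*
$$\|\hat e(2t)\|\ge2^t\quad\text{for all }t\ge0.$$
*The DMRE of this LIS is bounded under both rules of [1].*

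*Proof.* The pair $(\hat x_j(k),P_j(k))$ has at most $N$ independent entries and is continuous in $A_{r,j}(k-1)$. So 1) follows from Proposition 1 with $\tilde P_j=P_j$.

For 2), put $\Lambda=11\theta$, $\mu=n\Lambda+1$ and $r=\mu\sqrt n\Lambda$. The pairs $(H,u)$, with $H\in\mathbb R^{n\times n}$ symmetric and $u\in\mathbb R^n$, form a space of dimension $N$. On the unit sphere of the norm $\max\{\|H\|,\|u\|\}$, define
$$X(H,u)=\big[\mu^{(I+H)/2},\ ru\big],$$
and let $\mathbb X$ be the image. Then $I\le MM^\top\le\mu^2I$ on $\mathbb X$.

By Lemma 1, any continuous $f:\mathbb X\to\mathbb R^D$ agrees on some pair $X=X(H,u)$, $X'=X(-H,-u)$. There are two cases.

- If $\|H\|=1$, one of $M^{-1}(M'-M)=\mu^{-H}-I$ and $M'^{-1}(M-M')=\mu^{H}-I$ has norm $\mu-1=n\Lambda$.
- If $\|u\|=1$, then $\|M^{-1}(c'-c)\|\ge2r/\mu\ge\sqrt n\Lambda$.

In both cases some entry has modulus at least $\Lambda$, so $\Delta(X,X')\ge\Lambda$. Hence $\mathbb X$ is $(D,0,\Lambda)$-incompressible, and Proposition 2 applies. Since $\theta=2s$, its DMRE bound covers Condition 1 and both rules of [1]. ∎

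**Remark 4.** For $T=6$ there are $48n+54$ subsystems, and $\kappa_6$ is a polynomial in $n$. An estimate together with a diagonal covariance bound has $2n<N$ components. If this message is formed continuously, no processing of it can be stable on every LIS that the estimator of [1] handles.

The next result shows that the bound does not come from rapid local variation or from our timing convention.

**Corollary 1.** *Let $n,T,\kappa_T$ and $D<N$ be as in Theorem 1.*

1. *The divergent LIS can be chosen so that successive changes of each block row are at least $T$ steps apart.*
2. *Let $h<T$. Open at time $k$ only the forward links from layer $k$. On this periodic network, assertion 2) of Theorem 1 holds even if every view also contains the subsystem's own matrices $A_{r,j}$ and $C_j$ for the next $h$ steps.*

*Proof.* For 1), repeat the proof of Proposition 2, but hold each row from its assignment until its next assignment $T$ steps later. Rows are zero before their first assignment. The state still vanishes outside layer $k$ at time $k$. Within each family of runs, the only rows that differ still belong to the most recent senders. Steps 1–4 are therefore unchanged.

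A sender row assigned at time $k$ is held on $[k,k+T-1]$, and the matching receiver row on $[k+1,k+T]$. Hence every nonzero receiver row is preceded, one step earlier, by the sender rows for which it was built. The induction in Step 5 then applies at every time.

For 2), consider LISs with property 3) of Proposition 2. At time $k$ only layer $k$ transmits, and its rows in $A(k),\dots,A(k+T-2)$ vanish. Its preview therefore consists of zero rows and the constant $C_j$. Supplying these fixed values to the given estimator, and ignoring the additional links, defines a $(D,0)$-estimator on $\mathcal R_T$ without preview.

By induction on $k$, the two estimators send the same messages on the open links and give the same estimates in layer $k$ at time $k$. The LIS of Proposition 2 is an LIS on the periodic network, and its large error occurs in layer $2t$ at time $2t$. So it defeats both estimators. ∎

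### D. Real numbers and bits: A waist method

Bits can replace some of the real numbers. The number required changes at three values of $D$, which correspond to the estimate and the two factors in $P_j=L\,\mathrm{Diag}(p)L^\top$.

**Theorem 2.** *Fix $n\ge2$. For all sufficiently large $\kappa$, the number $b^*=b^*(n,D,\kappa)$ satisfies:*

1. *$b^*=\infty$ if $D<n$;*
2. *$b^*=\Theta(\log\kappa)$ if $n\le D<n(n+1)/2$, and for $D=n$,*
$$b^*=\tfrac12\lfloor n^2/4\rfloor\log_2\kappa+O(\log\log\kappa);$$
3. *$b^*=(N-D)\log_2\log_2\kappa+O(1)$ if $n(n+1)/2\le D<N$;*
4. *$b^*=0$ if $D\ge N$.*

*Proof.* Padding messages with zeros shows that $b^*$ is nonincreasing in $D$.

*Step 1. Prove the upper bounds.* By Proposition 1, it suffices to transmit $\hat x_j$ and a matrix $\tilde P$ with $P_j\le\tilde P\le2P_j$ whenever $\frac12I\le P_j\le\kappa I$. Outside this range the bits may be arbitrary. Exact transmission proves 4).

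For $D=n$, send $\hat x_j$ and the index of a matrix from Lemma A1 in the Appendix. This gives the upper bounds in 2).

For 3), a subsystem of order less than $n$ can send everything exactly. One of order $n$ factors $P_j=L\,\mathrm{Diag}(p_1,\dots,p_n)L^\top$, with $L$ unit lower triangular. The factors are continuous in $P_j$, and $p_l\in[\frac12,\kappa]$. It sends $\hat x_j$, $L$ and $D-n(n+1)/2$ of the pivots $p_l$ as real numbers. The other $N-D$ pivots are rounded up to powers of two, each of which takes at most $\log_2\kappa+3$ values.

*Step 2. Reduce the lower bounds to families of matrices.* Take $T=6$, $\theta=2s$, $\Lambda=11\theta$ and $\mu=\sqrt{\kappa/(6\theta)}$. Note that $\theta$ and $\Lambda$ depend only on $n$.

Let $M(y)$, $y\in[0,1]^m$, be a continuous family with $I\le MM^\top\le\mu^2I$. Suppose that for some $0<\epsilon\le1$, all $M=M(y)$ and $M'=M(y')$ satisfy
$$\max\big\{|M^{-1}M'-I|_{\max},|M'^{-1}M-I|_{\max}\big\}<\Lambda\ \Longrightarrow\ |y-y'|_{\max}\le\epsilon.\tag{10}$$
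Put $r=\mu\sqrt n\Lambda/\epsilon$ and
$$\mathbb X=\{[M(y),ru]:(y,u)\in[0,1]^{m+n}\}.$$
If $\Delta(X,X')<\Lambda$, then $r\|u-u'\|\le\mu\sqrt n\Lambda$. Together with (10), this shows that $(y,u)$ and $(y',u')$ differ by at most $\epsilon$ in every coordinate.

By Lemma 3, $\mathbb X$ is $(D,b,\Lambda)$-incompressible whenever $b<(m+n-D)\log_2(1/\epsilon)-a_{m+n}$. For such $b$, Proposition 2 gives a divergent LIS in $\mathcal S(\mathcal R_6,\kappa)$ for every estimator. Hence, for $1\le D\le m+n$,
$$b^*\ge(m+n-D)\log_2(1/\epsilon)-a_{m+n}.\tag{11}$$
The choice $m=0$, $M=I$ allows every $\epsilon$. Letting $\epsilon\to0$ proves 1).

*Step 3. Use triangular matrices for 2).* Split $\{1,\dots,n\}$ into $q\ge2$ consecutive nonempty groups, and let $\pi(i)$ be the number of the group containing $i$. Let $L$ have unit diagonal, free entries $L_{ij}\in[0,1]$ where $\pi(i)>\pi(j)$, and zeros elsewhere. The $m$ free entries are the parameters $y$.

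We have $\|L\|\le n$. From $L^{-1}=\sum_{l=0}^{n-1}(I-L)^l$ we also get $\|L^{-1}\|\le n^n$. Define $\tau$ by $n^{n+1}\tau^{q-1}=\mu$, and put
$$M=n^nL\,\mathrm{Diag}\big(\tau^{q-\pi(1)},\dots,\tau^{q-\pi(n)}\big).$$
For large $\kappa$ we have $\tau\ge n\Lambda$ and $I\le MM^\top\le\mu^2I$.

The matrix $E=L^{-1}L'-I$ is supported where $\pi(i)>\pi(j)$, and
$$[M^{-1}M'-I]_{ij}=\tau^{\pi(i)-\pi(j)}E_{ij}.$$
The premise of (10) therefore gives $|E|_{\max}<\Lambda/\tau$. Since $L'-L=LE$, (10) holds with $\epsilon=n\Lambda/\tau$. By (11),
$$b^*\ge\frac{m+n-D}{2(q-1)}\log_2\kappa-O(1).\tag{12}$$
Two groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ give $m=\lfloor n^2/4\rfloor$, which is the claimed bound for $D=n$. Taking $q=n$ gives $m+n=n(n+1)/2$, which proves the rest of 2).

*Step 4. Use matrix exponentials for 3).* Let $H$ be symmetric with entries in $[0,1]$, so that $m=n(n+1)/2$ and $\|H\|\le n$. Put
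$$M=\exp\big(\tau(nI+H)\big),\qquad\tau=\frac{\ln\mu}{2n}.$$
Then $I\le M\le\mu I$. With $\lambda=1+n\Lambda$, the premise of (10) gives $\|M^{-1}M'\|\le\lambda$ and $\|M'^{-1}M\|\le\lambda$. Equivalently,
$$\lambda^{-2}M^2\le M'^2\le\lambda^2M^2.$$
The logarithm is operator monotone [17], so $\|H-H'\|\le(\ln\lambda)/\tau$. Thus (10) holds with $\epsilon=(\ln\lambda)/\tau=\Theta(1/\log\kappa)$. Since $m+n=N$, (11) gives the lower bound in 3). ∎

## V. Communication Analysis for the Time-Invariant Case

With constant parameters, the model can be distributed once and delayed information can then be extrapolated. The following elementary result uses the familiar splitting of a centralized filter into local filters; see, for example, [18].

**Theorem 3.** *Let the links of $\mathcal N$ be constant, two-way and connected. There is a $(1,0)$-estimator, depending only on $\mathcal N$, that is stable on every time-invariant LIS on $\mathcal N$ with $(C,A)$ detectable, where $C=\mathrm{Diag}(C_1,\dots,C_s)$.*

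*Proof.* The network is known to all subsystems. Hence a fixed schedule can deliver a list of prescribed length from each subsystem to all others in finitely many steps, using one number per link and step.

The subsystems first distribute $A_{r,i}(0)$ and $C_i(1)$ in this way. Each then computes the centralized steady-state Kalman gain $K=[K^1,\dots,K^s]$ for unit weights. By detectability, $F=A-KCA$ is Schur stable [16]. From its view, subsystem $i$ can compute
$$\chi^i(k)=F\chi^i(k-1)+K^iz_i(k),\qquad\chi^i(0)=0.$$
The sum $\chi=\sum_i\chi^i$ is the centralized estimate, so $x-\chi$ is bounded.

Let $\tau$ steps suffice to distribute all the vectors $\chi^i$. After the first phase, distribute $\chi^i(l\tau)$ between times $l\tau$ and $(l+1)\tau$. For $(l+1)\tau\le k<(l+2)\tau$, each subsystem outputs its block of $A^{k-l\tau}\chi(l\tau)$. Until such a value is available, it outputs zero.

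The resulting error is $A^{k-l\tau}\big(x(l\tau)-\chi(l\tau)\big)$ plus fewer than $2\tau$ bounded noise terms, so it is bounded. A message at time 1 is an entry of the model or zero, and later messages do not use the newest row. The continuity requirement therefore holds. ∎

**Remark 5.** By Proposition 1, every time-invariant member of $\mathcal S(\mathcal R_T,\kappa_T)$ has a convergent observer and is therefore detectable. On the same network $\mathcal R_T$, one number per message thus suffices for constant parameters. By Corollary 1, $n(n+3)/2$ numbers are needed if each row may change once every $T$ steps.

## VI. Example

The power-system areas simulated in [1] have order $n=4$, so their messages contain 14 numbers. Theorem 2 and (12) give the following values. They are worst-case values over networks of order four, not statements about that particular power system.

| Real numbers $D$ | Least number of bits for large $\kappa$ |
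|---|---|
| $0$ to $3$ | no finite number suffices |
| $4$ | $2\log_2\kappa+O(\log\log\kappa)$ |
| $5,6,7,8,9$ | $\Theta(\log\kappa)$, with coefficient of $\log_2\kappa$ at least $\frac32,1,\frac12,\frac13,\frac16$ |
| $10$ to $13$ | $(14-D)\log_2\log_2\kappa+O(1)$ |
| $14$ or more | $0$ |

The third row uses $(q,m)=(2,4)$ for $D=5,6,7$ and $(q,m)=(4,6)$ for $D=8,9$. For instance, an estimate with a diagonal covariance bound has $D=8$, and must be accompanied by at least $\frac13\log_2\kappa-O(1)$ bits.

## VII. Conclusion

Among deterministic estimators with continuous real-valued messages, local model knowledge and one exchange per step, the estimator of [1] has the shortest messages that guarantee stability on all time-varying LISs with a bounded DMRE. Nonlinear processing and unlimited memory do not save a single component. When bits are added, we determined the order of the number required for every $D$.

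The leading constant remains open for $n<D<n(n+1)/2$. Our divergent LIS depends on the estimator, and the lower bounds do not cover randomized estimators, several exchanges per step, or preview on permanently open links.

## Appendix

The following covering lemma gives the upper bound for $D=n$ in Theorem 2.

**Lemma A1.** *For $n\ge1$ and $\kappa\ge2$, there is a set of $O\big((\log\kappa)^n\kappa^{\lfloor n^2/4\rfloor/2}\big)$ matrices that contains, for every $n\times n$ matrix $P$ with $\frac12I\le P\le\kappa I$, a matrix $\tilde P$ with $P\le\tilde P\le2P$.*

*Proof.* Apply Cholesky factorization with diagonal pivoting [19]. After one of $n!$ permutations of the coordinates, $P=L\,\mathrm{Diag}(p_1,\dots,p_n)L^\top$, where $L$ is unit lower triangular, $|L|_{\max}\le1$ and $\kappa\ge p_1\ge\dots\ge p_n\ge\frac12$.

Round each $p_i$ up to an integer power $\rho_i$ of $5/4$. This preserves their order and leaves $O((\log\kappa)^n)$ possible vectors $\rho$. Put
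$$S=\mathrm{Diag}(\sqrt{\rho_1},\dots,\sqrt{\rho_n}),\qquad G=LS,\qquad U=S^{-1}G.$$
Then $P\le GG^\top\le\frac54P$. The matrix $U$ is unit lower triangular, with $|U_{ij}|\le\sqrt{\rho_j/\rho_i}$.

Let $\eta=1/(10n)$. For strictly lower triangular $E$, the matrix $\tilde U=U(I+E)$ has entries
$$\tilde U_{ij}=U_{ij}+\sum_{j<l<i}U_{il}E_{lj}+E_{ij},\qquad i>j.$$
Working down each column, choose $|E_{ij}|\le\eta$ so that $\tilde U_{ij}\in\eta\mathbb Z$. Then $|\tilde U_{ij}|\le1.1\sqrt{\rho_j/\rho_i}$, so this entry takes at most $23n\sqrt{\rho_j/\rho_i}$ values. Moreover,
$$\prod_{i>j}\frac{\rho_j}{\rho_i}=\prod_{l=1}^{n-1}\Big(\frac{\rho_l}{\rho_{l+1}}\Big)^{l(n-l)}\le\Big(\frac{5\kappa}{2}\Big)^{\lfloor n^2/4\rfloor}.$$
For each $\rho$ there are therefore $O(\kappa^{\lfloor n^2/4\rfloor/2})$ possible matrices $\tilde U$.

Finally, set $\tilde P=S\tilde U\tilde U^\top S/0.81$. Since $S\tilde U=G(I+E)$ and $\|E\|\le0.1$,
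$$P\le GG^\top\le\tilde P\le\frac{1.21}{0.81}\cdot\frac54P\le2P.$$
Undoing the permutation gives the required set. ∎

## Reference

[1] Z. Hu, B. Chen, J. Wang, D. W. C. Ho, W.-A. Zhang, and L. Yu, "Stability analysis of distributed estimators for large-scale interconnected systems: Time-varying and time-invariant cases," arXiv:2411.06380, 2024.

[2] M. Farina and R. Carli, "Partition-based distributed Kalman filter with plug and play features," *IEEE Transactions on Control of Network Systems*, vol. 5, no. 1, pp. 560–570, 2018.

[3] F. Rego, "Steady state distributed Kalman filter," arXiv:2603.20013, 2026.

[4] R. Forsling, Z. Sjanic, F. Gustafsson, and G. Hendeby, "Consistent distributed track fusion under communication constraints," in *22nd International Conference on Information Fusion*, 2019.

[5] C. Funk, B. Noack, and U. D. Hanebeck, "Conservative quantization of covariance matrices with applications to decentralized information fusion," *Sensors*, vol. 21, art. 3059, 2021.

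[6] C. Funk and B. Noack, "An event-based approach for the conservative compression of covariance matrices," arXiv:2403.05977, 2024.

[7] H. Abelson, "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, vol. 27, no. 2, pp. 384–392, 1980.

[8] Z.-Q. Luo and J. N. Tsitsiklis, "Data fusion with minimal communication," *IEEE Transactions on Information Theory*, vol. 40, no. 5, pp. 1551–1563, 1994.

[9] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Transactions on Automatic Control*, vol. 49, no. 7, pp. 1056–1068, 2004.

[10] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM Journal on Control and Optimization*, vol. 43, no. 2, pp. 413–436, 2004.

[11] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, no. 2, pp. 326–337, 2013.

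[12] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, pp. 469–478, 1989.

[13] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geometric and Functional Analysis*, vol. 13, pp. 178–215, 2003.

[14] B. Klartag, "Convex geometry and waist inequalities," *Geometric and Functional Analysis*, vol. 27, pp. 130–164, 2017; arXiv:1608.04121.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[17] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[18] D. Marelli, T. Sui, and M. Fu, "Distributed Kalman estimation with decoupled local filters," arXiv:2009.05799, 2020.

[19] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
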